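\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{remark}{REMARK}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Existence and Estimation of Extrinsic Means on Hilbert Manifolds
after a Small Change of Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extrinsic analysis averages the data in an ambient Hilbert space and projects
the average onto the sample space. In infinite dimensions this projection need
not exist. We give a nonfocal distribution, with nondegenerate Hessian, whose
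extrinsic sample means almost surely fail to exist for all large sample sizes.
Our main result is that the failure can always be removed. Any continuous map
$j$ of a smooth, separable, infinite dimensional Hilbert manifold into a Hilbert
space is within $\varepsilon(1+\|j\|)$ of a smooth closed embedding for which
\emph{every} distribution with finite second moment has a nonempty compact mean
set and obeys the strong law. For this embedding the central limit theorem and
the bootstrap hold whenever the mean is unique and the Hessian is injective, and
these conditions hold almost surely under Dirichlet process priors with full
support and finite second moment. The approximation concerns the values of $j$,
not its derivatives. As an application we obtain mean shapes of $H^2$ contours
that are themselves simple closed contours. Intrinsic means admit no such
theorem: for certain metrics on projective space, every loss uniformly close to
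the squared geodesic distance leaves some distribution without a mean.
\end{abstract}

\section{Introduction}

This paper addresses the question of whether extrinsic analysis of means can be
carried out on an arbitrary Hilbert manifold. The approach was proposed by
Ellingson, Patrangenaru and Ruymgaart (2013) \cite{EPR}, who embed the manifold
as a closed subset of a Hilbert space and take as mean the point of the image
nearest to the mean vector. They work it out for the projective space containing
the shapes of planar contours, where the nearest point is an eigenvector. For a
general embedding they state that uniqueness of the nearest point, or
nonfocality, implies existence and asymptotic normality of the sample mean
(Proposition 2.3 in the arXiv version).

The model for that statement is the finite dimensional theory of Bhattacharya
and Patrangenaru (2003 \cite{BP03}, 2005 \cite{BP05}), which depends on the
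compactness of closed bounded sets. We show that the general statement is false,
because the sample mean may not exist. We then show that the finite dimensional
theory can nevertheless be recovered on every smooth, separable, infinite
dimensional Hilbert manifold, and arbitrarily near any embedding the analyst has
chosen. Given a continuous map $j$ and $\varepsilon>0$, Theorem \ref{t:main}
produces a smooth closed embedding $J$, in a larger Hilbert space, with
\[
\|J(x)-j(x)\|\le\varepsilon\,(1+\|j(x)\|).
\]
For every distribution with finite second moment, the minimizing sequences of
its Fr\'echet function are then relatively compact, and the Hessian at each mean
is a Fredholm operator. The same $J$ serves for all distributions. This is
essential for inference, since the embedding has to be fixed without knowledge
of the population.

We next review what is known about means in the absence of local compactness.
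Ziezold (1977) \cite{Zi} proved that accumulation points of sample means in a
separable metric space are population means, but such points need not exist.
Stronger laws of large numbers assume a Heine--Borel property (Sch\"otz (2022)
\cite{Sc}) or nonpositive curvature (Sturm (2003) \cite{St}). The most general
result we know is due to Jaffe (2024) \cite{Ja}, who obtains existence and
consistency in metric spaces carrying a suitable weak convergence, and who lists
infinite dimensional manifolds among the cases that remain to be treated. For
intrinsic means on the Hilbert sphere, inference was developed by Dai (2022)
\cite{Dai}, and existence and nonexistence were studied by Tavakoli (2026)
\cite{Ta}. Each of these results assumes particular properties of the distance.
Ours makes no geometric assumption, and allows a small change of the distance
instead.

Nearest points have also been studied in approximation theory. The compactness
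property that we need is the approximative compactness of Efimov and Stechkin
(1961) \cite{ES}, required at all mean vectors. Stechkin (1963) \cite{Ste}
showed that a generic point of a Hilbert space has a unique nearest point in a
given closed set. Variational principles, such as that of Borwein and Preiss
(1987) \cite{BoP}, create a minimizer by perturbing one function, and parametric
versions (Deville and Proch\'azka (2009) \cite{DP}) let the perturbation vary
with a parameter. A change of embedding is more rigid, since it changes the
Fr\'echet function by a term that is \emph{linear} in the distribution. The main
step of our proof is a variational principle that respects this constraint.

The remaining sections proceed as follows. Section 2 gives the counterexample,
defines tame embeddings, and derives their large sample theory. Section 3 proves
the variational principle, and Section 4 deduces that tame embeddings
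approximate all continuous maps. Section 5 applies this to contours. Section 6
shows that the corresponding statement for intrinsic means is false, even for
metrics close to the Fubini--Study metric. We close with a discussion of the
limitations of the construction.

\section{Inference for extrinsic means on Hilbert manifolds}

Throughout, smooth means $C^\infty$, and $\HH$ is a separable, infinite
dimensional real Hilbert space. A \emph{Hilbert manifold} $\M$ is a smooth,
separable, metrizable manifold without boundary modeled on such a space.

\begin{definition}
An \emph{embedding} is a smooth map $j:\M\to\HH$ with injective differentials
that is a homeomorphism onto a closed subset of $\HH$. Its chord distance is
$\rho(x,y)=\|j(x)-j(y)\|$. Let $X$ be a random object with distribution $Q$ and
\emph{finite second moment}, $E\|j(X)\|^2<\infty$. Its mean vector is
$\mu=Ej(X)$, and its Fr\'echet function is
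\begin{equation}\label{e:frechet}
\mathcal F_Q(x)=E\rho^2(x,X)=\|j(x)-\mu\|^2+E\|j(X)-\mu\|^2 .
\end{equation}
The minimizers form the \emph{extrinsic mean set}. If there is exactly one, it is
denoted by $\mu_E$, and $Q$ is called \emph{nonfocal}. Sample means are the means
of the empirical distribution of i.i.d.\ copies $X_1,\dots,X_n$ of $X$.
\end{definition}

We write $P(\mathbf H)$ for the projective space of a separable, infinite
dimensional complex Hilbert space $\mathbf H$. Its Veronese--Whitney (VW)
embedding in the Hilbert--Schmidt operators is
$j_{VW}([\gamma])=\gamma\otimes\gamma/\|\gamma\|^2$.

\subsection{Nonfocal distributions without sample means}

\begin{proposition}\label{p:counter}
There are a bounded embedding of $\R\times P(\mathbf H)$ and a nonfocal
distribution on two points, whose Fr\'echet function has an invertible Hessian
at $\mu_E$, such that with probability one the extrinsic sample mean set is
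empty for all large $n$.
\end{proposition}

\begin{proof}
Let $e(t)\in L^2(\R)$ be the function $u\mapsto(2/\pi)^{1/4}\exp(-(u-t)^2)$, so
that $\ip{e(t)}{e(t')}=\exp(-(t-t')^2/2)$. Put
\begin{gather*}
\theta(t)=\frac{3\pi}4\tanh t,\qquad r(t)=1+\frac{(t-a)^2}{1+t^4},\\
\psi(t)=r(t)\big(\sin\theta(t),\ \cos\theta(t)\,e(t)\big).
\end{gather*}
Define $t_0$ by $\theta(t_0)=\pi/2$, and choose $a\in(0,1/10)$ so that
$r(t_0)/r(-t_0)$ is irrational. The curve $\psi$ is injective, because $e(t)$
and $e(t')$ are linearly independent for $t\ne t'$, and $\cos\theta$ vanishes only
at $\pm t_0$. Moreover $\|\psi'\|\ge r\theta'>0$. As $|t|\to\infty$, the second
component of $\psi(t)$ tends weakly to zero while its norm tends to $1/\sqrt2$.
Hence $\psi$ is proper, and $j(t,x)=(\psi(t),j_{VW}(x))$ is an embedding.

Give the points $(\pm t_0,x_0)$ the probabilities for which $\psi$ has mean zero.
Up to a constant, the Fr\'echet function is
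$r(t)^2+\|j_{VW}(x)-j_{VW}(x_0)\|^2$. Its only minimizer is $(a,x_0)$, and the
Hessian there is invertible.

The sample average of $\psi$ is $(v_n,0)$, where $v_n\to0$ almost surely and
$v_n\neq0$ by irrationality. For $v=v_n$, a sample mean must minimize
$r^2-2vr\sin\theta$ over $t$. This function tends to $1-\sqrt2|v|$ at one end of
the line. It stays strictly above that value provided that
\begin{equation}\label{e:strict}
r^2-1>|v|\,\big(2r|\sin\theta|-\sqrt2\big)\qquad\text{for all }t.
\end{equation}
Near $t=a$ the right side is negative. Away from $a$, the quotient
$(2r|\sin\theta|-\sqrt2)/(r^2-1)$ is bounded, since $r-1$ is asymptotic to
$t^{-2}$ while $|\sin\theta|-1/\sqrt2$ decays exponentially. So
\eqref{e:strict} holds for all small $v\ne0$, and the infimum is not attained.
\end{proof}

\begin{remark}
Nonexistence is not confined to borderline distributions. Take instead
$\psi(t)=r(t)e(t)$ with $r(t)=1+(1+t^2)^{-1/4}$. Let $U$ be the first coordinate
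of $X$, and put $k(t)=E\exp(-(t-U)^2/2)$. The function to be minimized over $t$
is $r(t)^2-2\ip{\psi(t)}{E\psi(U)}$. It tends to $1$ at infinity and is at least
$1+2(1+t^2)^{-1/4}-8k(t)$. There is therefore no mean whenever
$\sup_t(1+t^2)^{1/4}k(t)<1/4$, as happens for every centered normal $U$ with
sufficiently large variance.
\end{remark}

\subsection{Large sample theory for tame embeddings}

Call a function on $\M$ \emph{well posed} if it is bounded below and each of its
minimizing sequences has a subsequence converging in $\M$.

\begin{definition}\label{d:tame}
An embedding is \emph{tame} if, for every $Q$ with finite second moment,
\begin{itemize}
\item[(T1)] $\mathcal F_Q$ is well posed, and
\item[(T2)] the Hessian of $\mathcal F_Q$ at each minimizer, computed in a chart,
is a Fredholm operator.
\end{itemize}
A distribution is \emph{regular} if it is nonfocal and its Hessian at $\mu_E$ is
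injective.
\end{definition}

Conditions (T1) and (T2) are automatic for closed submanifolds of $\R^N$, and
regularity is then the usual hypothesis of the central limit theorem.

\begin{example}
The VW embedding is tame, so Proposition \ref{p:counter} does not affect the
analysis of $P(\mathbf H)$ in \cite{EPR}. Indeed, the mean vector is a positive
operator $\mu$ of trace one, with largest eigenvalue $\lambda_1>0$. If unit
vectors $\gamma_n$ converge weakly to $\gamma$ and
$\ip{\mu\gamma_n}{\gamma_n}\to\lambda_1$, then
$\ip{\mu\gamma}{\gamma}=\lambda_1$. Thus $\|\gamma\|=1$ and the convergence is
strong. The Hessian is a positive multiple of $\lambda_1I-\mu$ on $\gamma^\perp$.
\end{example}

Once an embedding is tame, the arguments of \cite{BP03,BP05} apply.

\begin{theorem}\label{t:clt}
Let $j$ be tame and let $Q$ have finite second moment.
\begin{itemize}
\item[(i)] The mean set of $Q$ and all sample mean sets are nonempty and compact.
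Almost surely, the largest distance from a sample mean to the mean set of $Q$
tends to zero.
\item[(ii)] If $Q$ is regular, there is a smooth map $\Psi$ from a neighborhood of
$\mu$ to $\M$ such that every distribution with finite second moment and mean
vector $m$ in this neighborhood is regular, with extrinsic mean $\Psi(m)$.
\item[(iii)] If $Q$ is regular, then almost surely the sample mean $\hat\mu_{E,n}$ is
unique for large $n$. In a chart around $\mu_E$,
\[
\sqrt n(\hat\mu_{E,n}-\mu_E)\to_d
N\big(0,\ 4H^{-1}(d_{\mu_E}j)^*\,\Sigma\,(d_{\mu_E}j)H^{-1}\big),
\]
where $H$ is the Hessian and $\Sigma$ is the covariance operator of $j(X)$. The
nonparametric bootstrap estimates this limit consistently, almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
Existence and compactness follow from (T1). If $m_n\to\mu$ and $j(x_n)$ is a
point of $j(\M)$ nearest to $m_n$, then
\[
\|j(x_n)-\mu\|\le\operatorname{dist}(\mu,j(\M))+2\|m_n-\mu\|.
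\]
Thus $(x_n)$ is minimizing for $\mathcal F_Q$, and by (T1) it approaches the mean
set. The strong law in $\HH$ now gives (i).

If $Q$ is regular, then $H$ is selfadjoint, injective and Fredholm, hence
invertible. By the implicit function theorem, the equation
$(d_xj)^*(j(x)-m)=0$ has a unique solution $x=\Psi(m)$ near $\mu_E$ when $m$ is
near $\mu$. The Hessian at this solution is invertible, and
$d_\mu\Psi=2H^{-1}(d_{\mu_E}j)^*$. For mean vectors $m$ near $\mu$, minimizers
exist by (T1) and lie near $\mu_E$ by the previous paragraph, so they equal
$\Psi(m)$. This proves (ii). Part (iii) follows by applying the delta method for
the smooth map $\Psi$ to the central limit theorem in $\HH$ and to its bootstrap
version (Gin\'e and Zinn (1990) \cite{GZ}), both of which hold under a finite
second moment.
\end{proof}

\begin{remark}
The neighborhood test of \cite{EPR} follows as well. Let $Q$ be regular, fix
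$m_0\in\M$, and put $\vartheta(m)=\rho^2(\Psi(m),m_0)$. Let $s_n^2$ be the sample
variance of the numbers $\ip{\nabla\vartheta(\overline{j(X)}_n)}{j(X_i)}$. If
$\rho(\mu_E,m_0)=\delta$ and $\ip{\nabla\vartheta(\mu)}{j(X)}$ has positive
variance, then $\sqrt n\,(\rho^2(\hat\mu_{E,n},m_0)-\delta^2)/s_n$ is
asymptotically standard normal, by the delta method and Slutsky's theorem.
\end{remark}

For a tame embedding, adding a small atom at one of the means makes any
distribution with finite second moment regular; see Huckemann and Lytchak (2026)
\cite{HL} on dense uniqueness of means. In finite dimensions one knows more,
namely that the exceptional mean vectors form a null set. The next theorem is an
analogue in which Lebesgue measure is replaced by a Dirichlet process (Ferguson
(1973) \cite{Fe}). Its proof uses the classical link between uniqueness and
differentiability of the optimal value (see Asplund (1968) \cite{As}).

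\begin{theorem}\label{t:ae}
Let $j$ be tame, and let $Q$ be drawn from a Dirichlet process whose base measure
has full support and finite second moment. Then $Q$ is almost surely regular.
\end{theorem}

\begin{proof}
By Sethuraman (1994) \cite{Se}, $Q=\sum_i w_i\delta_{Y_i}$ with
$w_i=V_i\prod_{l<i}(1-V_l)$. Here the $V_i$ are i.i.d.\ beta variables, and the
$Y_i$ are i.i.d.\ from the normalized base measure, independently of the $V_i$.
Almost surely the $Y_i$ are dense and $Q$ has finite second moment.

Fix $i$. The ratios $s_l=w_l/\sum_{k>i}w_k$, $l\le i$, are a diffeomorphic image
of $(V_1,\dots,V_i)$. Condition on all $Y_l$, on the $V_l$ with $l>i$, and on
$s_1,\dots,s_{i-1}$. Then $s_i$ has a density, and $\mathcal F_Q$ is a positive
multiple of $F+s_i\rho^2(\cdot,Y_i)$ for a fixed function $F\ge0$. The function
\[
v_i(s)=\inf_x\{F(x)+s\rho^2(x,Y_i)\},\qquad s>0,
\]
is concave, so it has a second order Taylor expansion at almost every point.
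Hence, almost surely, $v_i$ has such an expansion at $s_i$ for every $i$.

Any mean $x$ satisfies $v_i(s_i+t)\le v_i(s_i)+t\rho^2(x,Y_i)$ for small $t$ of
both signs, so $\rho^2(x,Y_i)=v_i'(s_i)$. Two means thus have the same distances
to a dense set, and they coincide.

Suppose that the Hessian at the mean $x$ annihilates a vector $\xi\ne0$. For some
$i$ we have $\kappa=2\ip{d_xj(\xi)}{j(x)-j(Y_i)}\ne0$. Otherwise
$\ip{d_xj(\xi)}{j(\cdot)}$ would be constant, although its derivative at $x$
along $\xi$ is positive. Testing the infimum at the point $x-(Ct/\kappa)\xi$ of
a chart gives
\[
v_i(s_i+t)\le v_i(s_i)+tv_i'(s_i)-Ct^2+o(t^2).
\]
As $C$ is arbitrary, this contradicts the second order expansion.
\end{proof}

\begin{remark}
Exceptional distributions cannot be avoided altogether. If a tame embedding made
all two point distributions nonfocal, the mean of $(1-t)\delta_x+t\delta_{x_0}$
would be continuous in $(t,x)$, and $\M$ would be contractible. This is not the
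case for $P(\mathbf H)$.
\end{remark}

\section{A simultaneous variational principle}

Eells and Elworthy (1970) \cite{EE} proved that every Hilbert manifold, in the
above sense, is diffeomorphic to an open subset of its model space $\EE$. Since
$\EE$ is diffeomorphic to its open unit ball, we assume in this section and the
next that $\M$ is an open subset of that ball.

Fix an orthogonal splitting $\EE=\EE'\oplus\EE''$ into infinite dimensional
subspaces, and write $x=x'+x''$. Fix also a compact selfadjoint operator $K$ with
\[
0<q(x):=\ip{Kx}{x}\le\|x\|^2/2\qquad(x\ne0).
\]
The form $q$ is continuous along weakly convergent sequences. The operator
$T=(I-K)^{1/2}$ is invertible, and $\|Tx\|^2=\|x\|^2-q(x)$.

\subsection{Simple functions}

\begin{definition}
A map $g$ from a subset of $\EE$ to a Hilbert space is \emph{simple} if
\[
g(x)=\hat g(Px,\|x'\|^2,\|x''\|^2),
\]
where $P:\EE\to\R^N$ is continuous and linear, and $\hat g$ is a smooth map from
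$\R^{N+2}$ to a finite dimensional subspace. It is \emph{radial} if it has the
more special form $\hat g(Px,\|x\|^2)$.
\end{definition}

Both classes are closed under sums, products and composition with smooth
functions. The function $\|x-o\|^2$ is radial for every $o\in\EE$. Our first
lemma is a variant of the usual partition of unity on a Hilbert space (Lang
(1999) \cite{La}).

\begin{lemma}\label{l:partition}
Given an open cover of $\M$, there are closed balls $B_1,B_2,\ldots\subset\M$,
each contained in a member of the cover, whose interiors cover $\M$, and radial
functions $\varphi_i\ge0$ with $\sum_i\varphi_i^2=1$ on $\M$, such that:
\begin{itemize}
\item[(i)] $\varphi_i=0$ on $B_l$ whenever $i>l$;
\item[(ii)] each $\varphi_i$ vanishes outside a ball $B_{i^+}$ of the sequence
that is concentric with $B_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Cover $\M$ by countably many open balls, with centers $o_a$ and radii $r_a$, such
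that the closed balls of radii $2r_a$ lie in members of the cover. Enumerate as
$(B_i)$ the closed balls with center $o_a$ and radius $(2-1/b)r_a$, for all
integers $a,b\ge1$. If $i$ corresponds to $(a,b)$, let $i^+$ correspond to
$(a,b+1)$. Choose a smooth function $\theta_i$ of $\|x-o_a\|^2$, with values in
$[0,\pi/2]$, equal to $\pi/2$ on $B_i$ and to $0$ outside $B_{i^+}$. Put
$\varphi_i=\sin\theta_i\prod_{l<i}\cos\theta_l$. Then
$\sum_{i\le N}\varphi_i^2=1-\prod_{l\le N}\cos^2\theta_l$, and the assertions
follow.
\end{proof}

A sequence in $\M$ \emph{escapes} from $(B_i)$ if each ball contains only finitely
many of its terms. A sequence with a convergent subsequence does not escape.

The next lemma glues finite dimensional approximations according to the size of
the tail of a vector, a device that goes back to Moulis (1971) \cite{Mo}. Weak
semicontinuity always refers to sequences.

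\begin{lemma}\label{l:convex}
Let $g$ be convex and Lipschitz on $\EE'$, and let $\eta>0$. There is a smooth,
weakly lower semicontinuous function $G$ on $\EE'$ such that $|G-g|\le\eta$ on
the unit ball and $x\mapsto G(x')$ is simple near every point.
\end{lemma}

\begin{proof}
Let $C>0$ be a Lipschitz constant, and write $g=\sup_{s\ge1}\ell_s$ with affine
$C$-Lipschitz functions $\ell_s$. The functions
\[
g_n=\frac1n\log\sum_{s\le n}2^{-s}e^{n\ell_s}
\]
are smooth and $C$-Lipschitz, and each depends on finitely many linear
functionals. They increase pointwise to $g$, by monotonicity of $L^n$ norms for
the probability weights $2^{-s}$. Let $P_n$ be the projection onto the first $n$
vectors of an orthonormal basis of $\EE'$. By Dini's theorem we may pass to a
subsequence for which $g_n\ge g-\eta/2$ on the unit ball of $P_n\EE'$.

Put $\tau_n(y)=\|y-P_ny\|^2$ and $\tau=(\eta/4C)^2$. Let $\chi$ be smooth and
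nondecreasing, equal to $0$ on $(-\infty,\tau/2]$ and to $1$ on $[\tau,\infty)$.
Define
\[
G=g_1+\sum_{n\ge1}\chi(\tau_n)\,(g_{n+1}-g_n).
\]
As $\tau_n$ decreases to zero, the sum is locally finite. Since also
$\tau_n(y)=\|y\|^2-\|P_ny\|^2$, the function $G$ is smooth and locally simple.
Each term of the sum is nonnegative and weakly lower semicontinuous, and $g_1$ is
weakly continuous, so $G$ is weakly lower semicontinuous. Clearly $G\le g$. If
$\|y\|\le1$ and $n$ is the first index with $\tau_n(y)<\tau$, then
\[
G(y)\ge g_n(y)\ge g(y)-\eta/2-2C\sqrt\tau=g(y)-\eta. \qedhere
\]
\end{proof}

The form $q$ is used to exclude loss of compactness inside a ball.

\begin{lemma}\label{l:local}
On a closed ball $B\subset\EE$, consider a function
\[
F(x)=g(x)-\kappa(x)q(x)+\sum_{k=1}^N\beta_k(x)G_k(x'),
\]
where $\kappa>0$, $\beta_k\ge0$, and the functions $G_k(x')$ are bounded and
weakly lower semicontinuous on $B$. Assume that either (i) $g$, $\kappa$ and the
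$\beta_k$ are radial, or (ii) $N=0$ and $g,\kappa$ are simple. Then every
minimizing sequence of $F$ on $B$ has a convergent subsequence.
\end{lemma}

\begin{proof}
Pass to a subsequence such that $x_n\to x$ weakly,
$\|x_n'\|^2\to\|x'\|^2+\Delta'$ and $\|x_n''\|^2\to\|x''\|^2+\Delta''$. If
$\Delta'=\Delta''=0$, the convergence is strong. Suppose otherwise.

Let $\EE_0$ consist of the vectors that are orthogonal to $x$, to $Kx$ and to the
center of $B$, and that are annihilated by the maps $P$ occurring in $g$,
$\kappa$ and the $\beta_k$. This subspace has finite codimension. In case (i),
choose $u\in\EE_0\cap\EE''$ with $\|u\|^2=\Delta'+\Delta''$. In case (ii), choose
$u=u'+u''$, where $u'\in\EE_0\cap\EE'$ and $u''\in\EE_0\cap\EE''$ have squared
norms $\Delta'$ and $\Delta''$.

Put $y=x+u$. Its distance to the center of $B$ is the limit of the distances of
the $x_n$, so $y\in B$. Similarly, each of $g,\kappa,\beta_k$ takes at $y$ its
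limiting value along $(x_n)$. In case (i) we also have $y'=x'$, and so
$G_k(y')\le\liminf G_k(x_n')$. Finally,
$q(y)=q(x)+q(u)>\lim q(x_n)$. Hence $F(y)<\lim F(x_n)=\inf_BF$, a contradiction.
\end{proof}

\subsection{Perturbing a linear family of functions}

It remains to deal with minimizing sequences that escape. The idea is to record
all the values that can be approached in this way, and to reproduce them, with a
small reward, on little balls placed along escaping sequences. An infinite
dimensional ball has room for a whole neighborhood of limiting values. The
rewards tend to zero, so no better limits are created, but they do so too slowly
to be offset by any linear functional.

Let $\mathbf V$ be a separable, infinite dimensional Hilbert space, and fix a
linear isometry $L$ of $\EE'$ onto $\mathbf V$.

\begin{proposition}\label{p:vp}
Let $A:\M\to\mathbf V$ and $f:\M\to\R$ be continuous, and let
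$\Lambda\subset\mathbf V$ be nonempty and bounded. Assume that, for each
$\lambda\in\Lambda$, the pair $(A,f)$ is bounded on every set on which
$f+\ip A\lambda$ is bounded above. Given $\delta>0$, there are smooth maps
$\tilde A,\tilde f,\sigma$ on $\M$ with
\[
\|\tilde A-A\|\le\delta,\qquad|\tilde f-f|\le\delta,\qquad0<\sigma\le\delta,
\]
and with the following properties.
\begin{itemize}
\item[(a)] Every point has a neighborhood on which $\tilde f$, $\sigma$,
$\|\tilde A\|^2$ and all the functions $\ip{\tilde A}\lambda$,
$\lambda\in\mathbf V$, are simple.
\item[(b)] Put $v(x)=\sigma(x)(1,Tx)\in\R\oplus\EE$. For all $\lambda\in\Lambda$,
$c>0$ and $\zeta\in\R\oplus\EE$, the function
\begin{equation}\label{e:F0}
F_0=\tilde f+\ip{\tilde A}\lambda+c\big(\|v\|^2-2\ip v\zeta\big)
\end{equation}
is well posed.
\end{itemize}
\end{proposition}

\begin{proof}
Let $R\ge1$ bound the norms in $\Lambda$, and put $\eta=\delta/(7R)$. Apply Lemma
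\ref{l:partition} so that $A$ and $f$ oscillate by at most $\eta$ on each ball.
With $o_i$ the center of $B_i$, put
\[
A_0=\sum_i\varphi_i^2A(o_i),\qquad f_0=\sum_i\varphi_i^2f(o_i),\qquad
\sigma=\delta\sum_i\frac{\varphi_i^2}{i^+}.
\]
These maps are radial on each $B_l$, and $A_0,f_0$ are within $\eta$ of $A,f$.
Moreover,
\begin{equation}\label{e:sigma}
\sigma\le\delta/k\quad\text{outside }B_1\cup\dots\cup B_k .
\end{equation}

\emph{Step 1: the values at infinity.} For $\lambda\in\Lambda$, let
\[
m(\lambda)=\lim_{k\to\infty}\ \inf\big\{f_0(x)+\ip{A_0(x)}\lambda:\
x\in\M\setminus(B_1\cup\dots\cup B_k)\big\}.
\]
Let $\mathcal C$ be the set of pairs $(p,t)$ such that $A_0(x_n)\to p$ weakly and
$f_0(x_n)\to t$ along some escaping sequence. Every such pair has
$t+\ip p\lambda\ge m(\lambda)$. If $m(\lambda)<\infty$, take an escaping sequence
whose values tend to $m(\lambda)$. By hypothesis $(A_0,f_0)$ is bounded along it,
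so a subsequence yields a pair in $\mathcal C$ with
$t+\ip p\lambda=m(\lambda)$.

If $\mathcal C$ is empty, then $m\equiv\infty$. In that case we take
$\tilde A=A_0$ and $\tilde f=f_0$, and go directly to Step 4, with no balls $D_k$.
Otherwise $m$ is finite, and we define
\[
\Gamma(p)=\sup_{\lambda\in\Lambda}\{m(\lambda)-\ip p\lambda\},\qquad
p\in\mathbf V.
\]
Since $\Gamma(p)\le t$ for $(p,t)\in\mathcal C$, this function is finite, convex
and $R$-Lipschitz. By definition,
\begin{equation}\label{e:fenchel}
\Gamma(p)+\ip p\lambda\ge m(\lambda)\qquad(p\in\mathbf V,\ \lambda\in\Lambda).
\end{equation}
A pair in $\mathcal C$ with $t+\ip p\lambda=m(\lambda)$ must have $t=\Gamma(p)$.
Therefore, for each $\lambda$, equality holds in \eqref{e:fenchel} at some point
of
\[
Z=\{p:(p,\Gamma(p))\in\mathcal C\}.
\]

\emph{Step 2: the perturbation.} Let $(p_i)_{i\ge1}$ be dense in $Z$. For each
$i$, fix an escaping sequence that produces the pair $(p_i,\Gamma(p_i))$. Let
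$I_i$ be the set of odd positive multiples of $2^{i-1}$. These sets partition the
positive integers, and $\sum_{k\in I_i}1/k=\infty$. We write $i(k)=i$ for
$k\in I_i$.

We choose points $z_k$ and closed balls $D_k$ inductively. Take $z_k$ from the
sequence with index $i(k)$, and put $w_k=A_0(z_k)-p_{i(k)}$. By going far enough
along that sequence, we arrange that $z_k$ lies outside $B_1,\dots,B_k$ and
$D_1,\dots,D_{k-1}$, and that
\begin{equation}\label{e:choice}
\begin{gathered}
|f_0(z_k)-\Gamma(p_{i(k)})|\le\eta,\qquad\|p_{i(k)}\|\le\|A_0(z_k)\|+1,\\
|\ip{w_k}{w_l}|\le2^{-k}\quad(l<k).
\end{gathered}
\end{equation}
Let $D_k$ have center $z_k$ and radius $2r_k$. We take $r_k$ so small that $D_k$
misses the balls just listed, lies in one of the $B_l$, and has $A_0$ and $f_0$
oscillating on it by at most $\eta$.

The off-diagonal part of the Gram matrix of $(w_k)$ has norm at most $4$.
Consequently, for every set $I$ of indices on which $(w_k)$ is bounded,
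\begin{equation}\label{e:bessel}
\sum_{k\in I}\ip{w_k}\lambda^2\le
\Big(4+\sup_{k\in I}\|w_k\|^2\Big)\|\lambda\|^2<\infty .
\end{equation}
This applies to each $I_i$, because weakly convergent sequences are bounded.

Let $\beta_k$ be a smooth function of $\|x-z_k\|^2$, with values in $[0,1]$, equal
to $1$ for $\|x-z_k\|\le r_k$ and to $0$ outside $D_k$. Put
\[
\pi_k(x')=p_{i(k)}+\frac\eta{r_k}L(x'-z_k').
\]
Let $G_k$ be the function given by Lemma \ref{l:convex} for $\Gamma\circ\pi_k$,
with error $\eta/k$. Define $\tilde A=A_0$ and $\tilde f=f_0$ outside the $D_k$,
and on $D_k$ put
\begin{equation}\label{e:patch}
\begin{aligned}
\tilde A&=(1-\beta_k)A_0+\beta_k\big(\pi_k(x')+w_k\big),\\
\tilde f&=(1-\beta_k)f_0+\beta_k\big(G_k(x')-\eta/\sqrt k\big).
\end{aligned}
\end{equation}
The ball $B_l$ can meet $D_k$ only if $k<l$, so these maps are smooth. On $D_k$ we
have $\|\pi_k-p_{i(k)}\|\le2\eta$. Hence $\|\tilde A-A_0\|\le3\eta$ and
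$|\tilde f-f_0|\le(4+2R)\eta$, which gives the required bounds.

On $B_l$ we can write $\tilde A=A_1+\alpha Lx'$, with $A_1$ and the scalar $\alpha$
radial. Thus $\ip{\tilde A}\lambda$ is radial on $B_l$. Since $A_1$ takes values
in a finite dimensional space,
\[
\|\tilde A\|^2=\|A_1\|^2+2\alpha\ip{A_1}{Lx'}+\alpha^2\|x'\|^2
\]
is simple there. Together with Lemma \ref{l:convex}, this proves (a).

\emph{Step 3: $\inf F_0<m(\lambda)$.} Fix $\lambda,c,\zeta$. Choose $p\in Z$ with
equality in \eqref{e:fenchel}, and $i$ with $\|p-p_i\|\le\eta$. For $k\in I_i$,
the point $y_k=z_k+(r_k/\eta)L^{-1}(p-p_i)$ satisfies $\beta_k(y_k)=1$ and
$\pi_k(y_k')=p$. By \eqref{e:sigma} and \eqref{e:patch},
\[
F_0(y_k)\le m(\lambda)-\frac\eta{\sqrt k}+|\ip{w_k}\lambda|+\frac Ck ,
\]
with $C$ independent of $k$. The sum of the last two terms is square summable
over $I_i$, by \eqref{e:bessel}, whereas $\eta/\sqrt k$ is not. Hence
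$F_0(y_k)<m(\lambda)$ for some $k$.

\emph{Step 4: compactness.} The function $F_0$ differs from $f+\ip A\lambda$ by a
bounded function. So it is bounded below, and $A_0$ is bounded along any
minimizing sequence $(x_n)$.

Suppose that $(x_n)$ escapes. Then $v(x_n)\to0$ by \eqref{e:sigma}, and the lower
limit of $f_0(x_n)+\ip{A_0(x_n)}\lambda$ is at least $m(\lambda)$. Consider the
terms, if there are infinitely many, that lie in some $D_{k_n}$. For these terms
$k_n\to\infty$, since each $D_k$ lies in one of the $B_l$. The vectors $w_{k_n}$
are bounded by \eqref{e:choice}, so $\ip{w_{k_n}}\lambda\to0$ by
\eqref{e:bessel}. By \eqref{e:patch} and \eqref{e:fenchel}, the value of
$\tilde f+\ip{\tilde A}\lambda$ at such a term is a convex combination of
$f_0(x_n)+\ip{A_0(x_n)}\lambda$ and a number that is at least
\[
m(\lambda)-\eta/k_n-\eta/\sqrt{k_n}+\ip{w_{k_n}}\lambda .
\]
It follows that $\liminf F_0(x_n)\ge m(\lambda)>\inf F_0$, a contradiction.

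Thus a subsequence stays in one ball $B_l$. On that ball,
\[
F_0=g-c\sigma^2q+\sum_{k<l}\beta_kG_k(x'),
\]
with $g$, $\sigma$ and the $\beta_k$ radial. Lemma \ref{l:local}(i) gives a
convergent subsequence, which proves (b).
\end{proof}

\section{Approximation by tame embeddings}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $\M$ be a smooth, separable, infinite dimensional Hilbert manifold, let
$j:\M\to\HH$ be continuous, and let $\varepsilon>0$. There is a tame embedding
$J:\M\to\HH\oplus l_2$ such that
\[
\|J(x)-(j(x),0)\|\le\varepsilon\,(1+\|j(x)\|)\qquad\text{for all }x\in\M .
\]
In particular, Theorems \ref{t:clt} and \ref{t:ae} hold for $J$. If $j$ is
bounded, so is $J$, and then every distribution on $\M$ has an extrinsic mean set
for $J$ that is nonempty and compact.
\end{theorem}

Proposition \ref{p:vp} will be used to perturb $j$ and $\|j\|^2$ independently.
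The discrepancy between the two is then absorbed by extra coordinates, which are
orthogonal at points lying in far apart members of a cover.

\begin{proof}
It is enough to obtain the bound with $5\varepsilon$ in place of $\varepsilon$,
for $\varepsilon\le1$.

\emph{Construction.} Put $\omega=(1+\|j\|^2)^{1/2}$. Apply Proposition \ref{p:vp}
with $\mathbf V=\HH\oplus\R$, $\delta=\varepsilon^2/20$, and
\begin{gather*}
A=\big(j,\ \|j\|^2+2\varepsilon^2\omega^2\big),\qquad f=-2\varepsilon\omega,\\
\Lambda=\{(\lambda_1,c):\|\lambda_1\|\le8/\varepsilon,\ 0<c\le2/\varepsilon\}.
\end{gather*}
Its hypothesis holds because $f+\ip A\lambda$ grows quadratically in $\|j\|$.
Write $\tilde A=(a,W)$ and $\tilde f=-2s$. Then
\[
\big|\,W-\|a\|^2-s^2-\varepsilon^2\omega^2\big|\le7\delta\omega
\le\varepsilon^2\omega^2/2 .
\]
Hence $h=(W-\|a\|^2-s^2)^{1/2}$ is smooth, and both $h$ and $s$ lie between
$\varepsilon\omega/2$ and $2\varepsilon\omega$.

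Note that $W$ is a component of $\tilde A$ and that
$\|a\|^2=\|\tilde A\|^2-W^2$. Therefore $h$ is simple on each neighborhood given
by Proposition \ref{p:vp}(a). Shrink these neighborhoods so that $\sigma$ has a
positive lower bound on each, and apply Lemma \ref{l:partition} to the resulting
cover. This gives a second family of balls $\tilde B_i$ and functions
$\tilde\varphi_i$. The vector $\Phi=(\tilde\varphi_i)_{i\ge1}\in l_2$ has norm one
and nonnegative entries. Define
\[
J=(a,\ s,\ h\Phi,\ v),
\]
and identify the target of the last three components with $l_2$. Then
\begin{equation}\label{e:norm}
\|J\|^2=W+\|v\|^2 ,
\end{equation}
and $\|J-(j,0)\|\le3\delta+4\varepsilon\omega\le5\varepsilon(1+\|j\|)$.

\emph{$J$ is an embedding.} The formula $x=T^{-1}(\sigma Tx)/\sigma$ recovers $x$
smoothly from $v(x)$. Thus $J$ has injective differentials and is a homeomorphism
onto its image. Suppose that $J(x_n)$ converges. Since $h\ge\varepsilon/2$, the
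vectors $\Phi(x_n)$ converge to a unit vector. So some $\tilde\varphi_i(x_n)$ is
eventually nonzero, and the sequence eventually lies in $\tilde B_{i^+}$. On this
closed ball $\sigma$ has a positive lower bound, so the same formula shows that
$(x_n)$ converges in it. Hence the image is closed.

\emph{Condition (T1).} Let $X$ have finite second moment for $J$, with mean vector
$EJ(X)=(\mu,\bar s,\nu,\zeta)$. We have
$\bar s\ge\varepsilon E\omega(X)/2$ and $\|\mu\|\le2E\omega(X)$. With
$c=1/\bar s$, it follows that $\lambda=(-2c\mu,c)$ belongs to $\Lambda$. By
\eqref{e:frechet} and \eqref{e:norm}, the Fr\'echet function multiplied by $c$
equals, up to an additive constant,
\begin{equation}\label{e:F}
F=F_0-2ch\ip\Phi\nu ,
\end{equation}
where $F_0$ is the function \eqref{e:F0}. The entries of $\nu$ are nonnegative, so
$F\le F_0$.

Let $(x_n)$ be minimizing for $F$. Then $J(x_n)$, and hence $h(x_n)$, is bounded.
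Suppose that $(x_n)$ escapes from $(\tilde B_i)$. Each entry of $\Phi(x_n)$ is then
eventually zero, so $\ip{\Phi(x_n)}\nu\to0$ and
\[
F_0(x_n)\longrightarrow\inf F\le\inf F_0 .
\]
Thus $(x_n)$ is also minimizing for $F_0$. By Proposition \ref{p:vp}(b) it has a
convergent subsequence, which is impossible for an escaping sequence.

A subsequence therefore stays in some $\tilde B_l$. On this ball $h$ and $\Phi$
are simple, so Proposition \ref{p:vp}(a) and \eqref{e:F} give
\begin{equation}\label{e:normalform}
F=g-c\sigma^2q,\qquad\text{with $g$ and $\sigma$ simple.}
\end{equation}
Lemma \ref{l:local}(ii) now gives a convergent subsequence.

\emph{Condition (T2).} A minimizer $x$ is interior to some $\tilde B_l$. Let
$\Pi'$ and $\Pi''$ be the projections onto $\EE'$ and $\EE''$. The Hessian of a
simple function is a linear combination of $\Pi'$ and $\Pi''$ plus an operator of
finite rank. By \eqref{e:normalform}, the Hessian of $F$ at $x$ is therefore
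\[
H=\alpha'\Pi'+\alpha''\Pi''-2c\sigma(x)^2K+N,
\]
with real numbers $\alpha',\alpha''$ and with $N$ of finite rank. Choose a
nonzero $u\in\EE'$ with $Nu=0$. Since $H\ge0$, we obtain
$\alpha'\|u\|^2\ge2c\sigma(x)^2q(u)>0$. In the same way $\alpha''>0$. So $H$ is a
compact perturbation of an invertible operator, and it is Fredholm.
\end{proof}

\section{Application to mean shapes of contours}

In \cite{EPR}, a contour is parametrized by arc length from a distinguished
point and regarded as an element of $P(\mathbf H)$, where $\mathbf H$ is the space
of centered functions in $L^2(S^1,\mathbb C)$. The VW mean is a point of
$P(\mathbf H)$, and nothing in its definition requires it to be a simple curve or
to have constant speed. Since Theorem \ref{t:main} only assumes that $j$ is
continuous, we can apply it to the contours themselves.

Following Klassen et al.\ (2004) \cite{Kl}, describe a curve of length $2\pi$,
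with a marked starting point, by its tangent angle $\theta(t)=t+u(t)$. We take $u$
in the Sobolev space $H^1(S^1)$, so that the curve is of class $H^2$, and remove
rotations by requiring $\int u=0$. The curve is closed when $\int e^{i\theta}=0$.
This constraint is a submersion, because no nontrivial linear combination of
$\cos\theta$ and $\sin\theta$ is constant. Convergence of $u$ in $H^1$ implies
$C^1$ convergence of the curves, so the simple curves form an open subset
$\mathcal S$ of the constraint set. Thus $\mathcal S$ is a Hilbert manifold. If
$\gamma$ is the centered primitive of $e^{i\theta}$, then
$j(\theta)=j_{VW}([\gamma])$ is continuous on $\mathcal S$ and has norm one.

\begin{theorem}\label{t:contour}
For $0<\varepsilon\le1$ there is a tame embedding $J$ of $\mathcal S$ within
$\varepsilon$ of $j$. Every random contour $X$ in $\mathcal S$ has a nonempty
compact set of $J$-means, all of which are simple closed $H^2$ contours
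parametrized by arc length, and Theorems \ref{t:clt} and \ref{t:ae} apply. Each
such mean $x$ satisfies
\[
E\|j(x)-j(X)\|^2\le\inf_{y\in\mathcal S}E\|j(y)-j(X)\|^2+20\varepsilon .
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{t:main} with $\varepsilon/2$. The chord distances of $j$ and
$J$ differ by at most $2\varepsilon$, and that of $j$ is at most $\sqrt2$. The two
Fr\'echet functions therefore differ by at most $10\varepsilon$.
\end{proof}

\section{Comparison with intrinsic means}

By Theorem \ref{t:main}, every bounded squared chord distance is a uniform limit
of losses for which all distributions have means. We now show that this fails for
geodesic distances, even if the approximating loss is not required to be smooth
or to come from a distance.

We use the inequality of Simons (1972) \cite{Si}. Let $(u_m)$ be a uniformly
bounded sequence of real functions on a set. If every countable convex
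combination of the $u_m$ attains its infimum, then
\begin{equation}\label{e:simons}
\inf_x\,\liminf_{m\to\infty}u_m(x)\le\sup_u\,\inf_xu(x),
\end{equation}
where $u$ ranges over the finite convex combinations of the $u_m$.

Let $g_0$ be the Fubini--Study metric on $P(\mathbf H)$, whose distance is
$d_0([\gamma],[\gamma'])=\arccos|\ip\gamma{\gamma'}|$ for unit vectors.

\begin{theorem}\label{t:intrinsic}
There is a smooth function $\phi:P(\mathbf H)\to[0,1]$, with bounded covariant
derivatives of all orders, with the following property. For $0<\tau\le1/10$, let
$d$ be the geodesic distance of the complete metric $(1-\tau\phi)^2g_0$. There is
$\eta>0$ such that, for every function $\ell$ on
$P(\mathbf H)\times P(\mathbf H)$ with $|\ell-d^2|\le\eta$, some countably
supported distribution makes $x\mapsto E\ell(x,X)$ have no minimizer.
\end{theorem}

\begin{proof}
Let $e_1,f_1,e_2,f_2,\ldots$ be orthonormal. Put $y_m=[f_m]$, and
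$z_{nm}=[e_n+f_m]$ for $n\ge m$. Distinct points $z_{nm}$ are at $d_0$-distance at
least $\pi/3$. Let $r=1/100$, and let $\phi$ be a sum of congruent smooth bumps,
one for each $z_{nm}$, equal to $1$ within distance $r$ of this point and to $0$
beyond distance $3r/2$. For $n\ge m$, a $g_0$-geodesic of length $\pi/2$ joins
$[e_n]$ to $y_m$ through $z_{nm}$. Hence
\begin{equation}\label{e:upper}
d([e_n],y_m)\le b:=\pi/2-2r\tau\qquad(n\ge m).
\end{equation}
We claim that, on the other hand, every $x$ satisfies
\begin{equation}\label{e:lower}
\liminf_{m\to\infty}d(x,y_m)\ge a:=\pi/2-3r\tau/2 .
\end{equation}

As $m\to\infty$, both $d_0(x,y_m)$ and $\inf_{n\ge m}d_0(x,z_{nm})$ tend to
$\pi/2$. Consider a path from $x$ to $y_m$. If it comes within $3r/2$ of some
$z_{nm}$ with this same $m$, its $g_0$-length is at least $3\pi/4-3r-o(1)$. Its new
length is at least nine tenths of that, which exceeds $\pi/2$ for large $m$.
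Suppose that it does not. The points $z_{nl}$ with $l\ne m$ are at distance
$\pi/2$ from $y_m$. So $\phi$ vanishes on the part of the path within
$d_0$-distance $\pi/2-3r/2$ of $y_m$, and for large $m$ this part has
$g_0$-length at least $\pi/2-3r/2$. The new length is then at least
\[
(1-\tau)\big(\pi/2-o(1)\big)+\tau(\pi/2-3r/2)=a-o(1).
\]
The error terms do not depend on the path, so \eqref{e:lower} follows.

Put $\eta=(a^2-b^2)/3$ and $u_m=\ell(\cdot,y_m)$. By \eqref{e:lower}, the left side
of \eqref{e:simons} is at least $a^2-\eta$. Evaluating a finite convex combination
at $[e_n]$ with $n$ large, we see from \eqref{e:upper} that the right side is at
most $b^2+\eta$. Thus \eqref{e:simons} fails, and some countable convex
combination of the $u_m$ does not attain its infimum. Its weights define the
required distribution on $\{y_m\}$.
\end{proof}

\section{Discussion}

We have shown that closedness of the embedding and nonfocality of the population
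do not suffice for extrinsic analysis in infinite dimensions, and that a small
change of embedding always supplies what is missing. After this change, means
exist and are consistently estimated whenever the second moment is finite, and
the central limit theorem requires only its finite dimensional hypotheses. The
case for extrinsic analysis in \cite{EPR} rested largely on computational cost.
Theorems \ref{t:main} and \ref{t:intrinsic} add a structural reason: nonexistence
of means can be removed by a uniformly small change of any bounded chord distance,
but this is not so for every bounded geodesic distance.

The construction has limitations. It controls the values of the embedding and not
its derivatives, so the asymptotic covariance for $J$ may differ substantially
from that for $j$ when both are defined. It need not preserve symmetries of $j$,
and it is an existence proof that gives no algorithm. When a natural embedding is
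already tame, as the VW embedding of $P(\mathbf H)$ is, there is no reason to change
it. It would be useful to find explicit tame embeddings of spaces of contours, and
to determine which embeddings can be approximated by tame ones together with their
first two derivatives.

\begin{thebibliography}{99}

\bibitem{As} Asplund, E. (1968). Fr\'echet differentiability of convex functions.
{\it Acta Math.} {\bf 121}, 31--47.

\bibitem{BP03} Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory
of intrinsic and extrinsic sample means on manifolds, I. {\it Ann. Statist.}
{\bf 31}, 1--29.

\bibitem{BP05} Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory
of intrinsic and extrinsic sample means on manifolds, II. {\it Ann. Statist.}
{\bf 33}, 1225--1259.

\bibitem{BoP} Borwein, J. M. and Preiss, D. (1987). A smooth variational principle
with applications to subdifferentiability and to differentiability of convex
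functions. {\it Trans. Amer. Math. Soc.} {\bf 303}, 517--527.

\bibitem{Dai} Dai, X. (2022). Statistical inference on the Hilbert sphere with
application to random densities. {\it Electron. J. Stat.} {\bf 16}, 700--736.

\bibitem{DP} Deville, R. and Proch\'azka, A. (2009). A parametric variational
principle and residuality. {\it J. Funct. Anal.} {\bf 256}, 3568--3587.

\bibitem{EE} Eells, J. and Elworthy, K. D. (1970). Open embeddings of certain
Banach manifolds. {\it Ann. of Math.} {\bf 91}, 465--485.

\bibitem{ES} Efimov, N. V. and Stechkin, S. B. (1961). Approximative compactness
and Chebyshev sets. {\it Dokl. Akad. Nauk SSSR} {\bf 140}, 522--524.

\bibitem{EPR} Ellingson, L., Patrangenaru, V. and Ruymgaart, F. (2013).
Nonparametric estimation of means on Hilbert manifolds and extrinsic analysis of
mean shapes of contours. {\it J. Multivariate Anal.} {\bf 122}, 317--333.
arXiv:1302.2126.

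\bibitem{Fe} Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric
problems. {\it Ann. Statist.} {\bf 1}, 209--230.

\bibitem{GZ} Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical
measures. {\it Ann. Probab.} {\bf 18}, 851--869.

\bibitem{HL} Huckemann, S. F. and Lytchak, A. (2026). Dense uniqueness and dense
nonuniqueness of Fr\'echet means. arXiv:2610.11946.

\bibitem{Ja} Jaffe, A. Q. (2024). Fr\'echet means in infinite dimensions.
arXiv:2410.17214, revised 2026.

\bibitem{Kl} Klassen, E., Srivastava, A., Mio, W. and Joshi, S. H. (2004).
Analysis of planar shapes using geodesic paths on shape spaces. {\it IEEE Trans.
Pattern Anal. Mach. Intell.} {\bf 26}, 372--383.

\bibitem{La} Lang, S. (1999). {\it Fundamentals of Differential Geometry.}
Springer, New York.

\bibitem{Mo} Moulis, N. (1971). Approximation de fonctions diff\'erentiables sur
certains espaces de Banach. {\it Ann. Inst. Fourier} {\bf 21}, 293--345.

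\bibitem{Sc} Sch\"otz, C. (2022). Strong laws of large numbers for generalizations
of Fr\'echet mean sets. {\it Statistics} {\bf 56}, 34--52.

\bibitem{Se} Sethuraman, J. (1994). A constructive definition of Dirichlet priors.
{\it Statist. Sinica} {\bf 4}, 639--650.

\bibitem{Si} Simons, S. (1972). A convergence theorem with boundary.
{\it Pacific J. Math.} {\bf 40}, 703--708.

\bibitem{Ste} Stechkin, S. B. (1963). Approximation properties of sets in normed
linear spaces. {\it Rev. Math. Pures Appl.} {\bf 8}, 5--18.

\bibitem{St} Sturm, K.-T. (2003). Probability measures on metric spaces of
nonpositive curvature. {\it Contemp. Math.} {\bf 338}, 357--390.

\bibitem{Ta} Tavakoli, S. (2026). On the existence and non-existence of centres of
mass on Hilbert spheres. arXiv:2607.13667.

\bibitem{Zi} Ziezold, H. (1977). On expected figures and a strong law of large
numbers for random elements in quasi-metric spaces. {\it Transactions of the
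Seventh Prague Conference on Information Theory, Statistical Decision Functions,
Random Processes}, Vol. A, 591--602. Reidel, Dordrecht.

\end{thebibliography}
\end{document}
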